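# Two-layer $O(n)$-node adders with polynomial output weights need nearly exponential hidden weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, the total weight precision that a two-layer threshold network with polynomially bounded output weights needs to add two $n$-bit numbers. The word length of a hidden neuron is the number of bits in the sum of the magnitudes of its integer weights. We show that the word lengths must total $\Omega(n^2/\log^{17}n)$, however many neurons are used. An architecture of Gupta and Poonacha attains $O(n^2)$. In particular, every such adder with $O(n)$ neurons has a weight of magnitude $2^{\Omega(n/\log^{17}n)}$.

The method is extended to addition of $k$ numbers with polynomial weights in both layers. For $\log n\le k\le n$, this requires $\Omega(n^3/\log^{21}n)$ neurons, as against $O(kn)$ with exponential weights. The cubic bound holds for arbitrary bounded activation functions, and for that class $O(n^3\log k)$ neurons suffice.

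## 1 Introduction

Threshold networks can add two $n$-bit numbers in two layers, which is the least possible delay. Gupta and Poonacha [1] do so with only $n$ hidden neurons, and add $k$ numbers with $O(kn)$ neurons. Their output weights are small, but their first-layer weights are exponential in $n$, which restricts implementation to short words. They ask whether the exponential weights can be removed at little or no cost in neurons.

Polynomial weights are known to suffice in two layers, both for two numbers [2, 3] and for many [4]. However, the networks are large. The smallest published adder of this kind known to us has $O(n^4/\log n)$ neurons [5]; see [6] for later work on the related comparison function. The best published lower bound known to us comes from communication complexity [7]. It gives a total word length of order $n$, which does not exclude an adder with $O(n)$ neurons and constant weights.

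We show that the answer to the question of [1] is negative in two layers. With polynomial output weights, the total word length must be nearly $n^2$. Any single bit of the sum can be computed with total word length $O(n)$. Hence, the task is to show that the output bits cannot effectively share their hidden neurons.

The approach is to split a neuron of word length $w$ into about $w$ coarse neurons, each reading only polylogarithmically many bits of information about the inputs that we vary. After averaging over less significant bits, a coarse neuron behaves like a polynomial of low degree on most blocks of positions, and such polynomials cannot compute a carry.

Several ingredients are borrowed. The last fact is Beigel's argument for ODD-MAX-BIT [8]. Obtaining near-invariance from small entropy increments goes back to Kaimanovich and Vershik [9]. The splitting uses maximal dissociated sets, as in inverse Littlewood–Offord theory [10]. The pigeonhole steps are those of Siegel's lemma, used for threshold circuits in [6]. Restricted sigmoid gates are approximated by low-degree polynomials, by a different method, in [11].

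There are four further sections. In §2, we prove the bound on word length. In §3, we prove the cubic bound for $k$ numbers. In §4, we examine the tightness of both bounds. In §5, we summarize and state what remains open.

## 2 Development of the Lower Bound

Let $x$ denote the bits of the $k$ operands, with positions numbered $0,\dots,n-1$ from the least significant, where $n\ge2$. Let $s_j$ denote bit $j$ of the sum. Logarithms are to base 2.

A two-layer adder has hidden neurons $h_g(x)=\varphi_g(a_g\cdot x)$, $g=1,\dots,m$, where $a_g$ is an integer vector. In this section they are *threshold* neurons: $\varphi_g(u)$ is $1$ if $u\ge\theta_g$ and $0$ otherwise. The *word length* $w_g$ is the least positive integer with $\|a_g\|_1<2^{w_g}$. Thus, $a_g\cdot x$ takes at most $2^{w_g}$ values.

Output $j$ is the sign of

$$F_j(x)=\sum_g v_{jg}h_g(x)+\ell_j(x), \tag{1}$$

where $\ell_j$ is affine, so that inputs may be fed to both layers. We require $F_j\ge1$ when $s_j=1$ and $F_j\le-1$ when $s_j=0$. An output gate $[F\ge0]$ with integer coefficients takes this form on replacing $F$ by $2F+1$.

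The network has *output weight* $R$ if $R\ge n$ and, for every $j$, the magnitudes of all coefficients in (1) sum to at most $R$. Then $|F_j|\le R$. Put

$$\lambda=\lceil\log R\rceil,\qquad d=\lambda+5,\qquad b=5d^2(\lambda+3). \tag{2}$$

Lemmas 1 and 2 do not involve $n$ and hold for every $R\ge2$.

### 2.1 A test for the carry

Divide the indices $1,\dots,b$ into $\lambda+3$ consecutive groups of size $5d^2$. Let $e_c=(-1)^i$ for $c$ in group $i$. For nonzero $t\in\{0,1\}^b$, let $\chi(t)=e_c$, where $c$ is the largest index with $t_c=1$. Let $\mathcal C$ be the set of functions $f:\{0,1\}^b\to[-R,R]$ with $\chi(t)f(t)\ge1$ for all $t\ne0$. We write $\langle\psi,f\rangle=\sum_t\psi(t)f(t)$.

**Lemma 1** *There is $\psi:\{0,1\}^b\to\mathbb R$ with $\sum_t|\psi(t)|=1$ such that*

(a) *$\langle\psi,p\rangle=0$ for every polynomial $p$ of degree less than $d$;*

(b) *$\langle\psi,f\rangle\ge1/2$ for every $f\in\mathcal C$.*

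**Proof**

We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [12]. If a real polynomial $q$ satisfies $b_1\le q(u)\le b_2$ for $u=0,1,\dots,s$, and $|q'|\ge\mu>0$ somewhere in $[0,s]$, then

$$\deg q\ge\sqrt{\mu s/(\mu+b_2-b_1)}. \tag{3}$$

Suppose that a polynomial $p$ of degree less than $d$ is everywhere within $1/2$ of a member of $\mathcal C$. Then $|p|\le R+1/2$, and $\chi(t)p(t)\ge1/2$ for $t\ne0$.

Let $t$ have its highest one in group $i\le\lambda+2$, and let $\mu=|p(t)|$. Let $q(u)$ be the average of $p$ over all ways of turning on $u$ bits of group $i+1$ in $t$. This is a polynomial in $u$ of degree less than $d$. Since $q(0)$ and $q(1)$ have opposite signs, $|q'|\ge\mu$ somewhere in $[0,1]$. If $|q(u)|\le2\mu$ for all $u=0,\dots,5d^2$, then (3) gives $\deg q\ge d$. Hence, some point with its highest one in group $i+1$ has $|p|>2\mu$.

Starting in group 1 and doubling $\lambda+2$ times, we reach $|p|>2^{\lambda+1}\ge2R$, a contradiction. Thus, the open convex set $\mathcal C+\{f:\|f\|_\infty<1/2\}$ misses the space of polynomials of degree less than $d$. A separating functional, scaled to have $\ell_1$ norm one, satisfies (a) and (b). ∎

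In particular, $\sum_t\psi(t)=0$.

### 2.2 Placing the test

Consider binary strings of length $bL$, regarded as integers and divided into $L$ consecutive blocks of length $b$. *Class* $c$ consists of the $c$-th position of every block, counted from the least significant end. A *product set* is a set $X=X_1\times\dots\times X_b$ obtained by restricting the contents of each class separately.

A *sketch of size $H$* is a linear map into integer vectors that takes at most $2^H$ values on binary strings. The next lemma finds a block on which the test $\psi$ almost annihilates every bounded function of a sketch, for all but a few sketches.

**Lemma 2** *Let $X$ be a product set with $|X|\ge2^{bL-L/12}$, and let $M$ sketches of size $H$ be given. There are $\eta\in X$ and a block $B$ with the following properties. For $t\in\{0,1\}^b$, let $Y_t$ consist of those $\xi\in X$ that equal $\eta$ above $B$ and equal $\eta\oplus t$ on $B$. Let $E_t$ denote averaging over $Y_t$.*

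(a) *Every $Y_t$ is nonempty, and $\operatorname{sign}(\xi-\eta)=\chi(t)$ for $\xi\in Y_t$, $t\ne0$.*

(b) *Apart from at most $22b^2HM/L$ sketches, called active, every given sketch $\sigma$ satisfies*

$$\Big|\sum_t\psi(t)\,E_t\,\varphi(\sigma(\xi))\Big|\le\frac1{8R}\quad\text{for all }\varphi\text{ with }|\varphi|\le1. \tag{4}$$

**Proof**

Choose $\xi\in X$ and a block $B$ uniformly and independently. Let $u$ be the part of $\xi$ above $B$. Given $(B,u)$, the classes are independent. Let $\pi_c$ be the conditional probability that bit $c$ of $B$ is one. Call $(B,u)$ *balanced* if all $\pi_c$ lie in $[1/4,3/4]$.

With $\operatorname{ent}$ denoting binary entropy, the chain rule gives

$$E\sum_c\big(1-\operatorname{ent}(\pi_c)\big)=\frac{bL-\log|X|}{L}\le\frac1{12}.$$

Since $1-\operatorname{ent}(\pi)>1/6$ outside $[1/4,3/4]$, the pair $(B,u)$ is balanced with probability at least $1/2$.

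Fix a sketch and write $\sigma(\xi)=\sum_cZ_c$, where $Z_c$ is the contribution of class $c$. Let $\iota_c$ be the mutual information between $Z_c$ and bit $c$ of $B$, at the given value of $(B,u)$. Since $Z_c$ takes at most $2^H$ values, the chain rule gives $E\,\iota_c\le H/L$.

For balanced $(B,u)$, let $\delta_c$ be the $\ell_1$ distance between the conditional laws of $Z_c$ for the two values of that bit. Pinsker's inequality gives

$$\iota_c\ge\tfrac12\pi_c(1-\pi_c)\,\delta_c^2\ge\delta_c^2/11. \tag{5}$$

Call $\sigma$ active if $\sum_c\delta_c>1$. By (5) and the Cauchy–Schwarz inequality, this forces $\sum_c\iota_c>1/(11b)$. By Markov's inequality, the probability that $(B,u)$ is balanced and $\sigma$ is active is at most $11b^2H/L$. Hence, some balanced $(B,u)$ has at most $22b^2HM/L$ active sketches. Fix such a pair.

(a): Balance and independence imply that every content of $B$ occurs together with $u$ in $X$. Choose $\eta\in X$ equal to $u$ above $B$, with bit $c$ of $B$ equal to $0$ if $e_c=1$ and to $1$ if $e_c=-1$. The highest flipped bit then determines the sign of $\xi-\eta$ as claimed.

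(b): Let $P_c$ and $P_c'$ be the laws of $Z_c$ when $t_c=0$ and $t_c=1$. Then $E_t\varphi(\sigma(\xi))$ is the integral of $\varphi(\sum_c z_c)$ against the product of the measures $P_c+t_c(P'_c-P_c)$. Thus, it is a multilinear polynomial in $t$, and the coefficient of $\prod_{c\in S}t_c$ has magnitude at most $\prod_{c\in S}\delta_c$.

If $\sum_c\delta_c\le1$, the terms of degree at least $d$ total at most

$$\sum_{r\ge d}1/r!\le2^{2-d}\le1/(8R)$$

in magnitude. The other terms are annihilated by $\psi$. This proves (4). ∎

### 2.3 Splitting a neuron into scales

A neuron with exponential weights is not a small sketch. However, at each scale, either its weights can be rounded to a small sketch or its weighted sum is unlikely to be near the threshold. Put

$$D=b+3\lambda+7,\qquad H=D\lceil\log(2n+1)\rceil=O(\lambda^4). \tag{6}$$

Let $a_i$, $i\in I$, be integers, with $|I|\le n$. For an integer $r\ge0$, call $S\subseteq I$ *$r$-spread* if the sums of the $a_i$ over any two distinct subsets of $S$ differ by at least $2^r$. Call $I$ *$r$-simple* if it contains no $r$-spread set of size $D$.

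**Lemma 3**

(a) *If $I$ is $r$-simple, there are integers $\tilde a_i$ with $|a_i-\tilde a_i|<2^r$ such that $\sum_{i\in I}\tilde a_ix_i$ is a linear function of a sketch of size $H$.*

(b) *Suppose that $r\ge1$ and $I$ is not $(r-1)$-simple. Let at most $b$ of the bits $x_i$ be fixed, and let the others be independent and uniform. Then, for every $\theta$,*

$$\Pr\Big[\big|\textstyle\sum_{i\in I}a_ix_i-\theta\big|\le n2^r\Big]\le\dfrac1{16nR}.$$

**Proof**

(a): Take a maximal $r$-spread set $S\subseteq I$. Then $|S|<D$. For $i\notin S$, two distinct subsets of $S\cup\{i\}$ have sums closer than $2^r$. Since $S$ is spread, exactly one of them contains $i$. Hence, $a_i$ differs by less than $2^r$ from some

$$\tilde a_i=\sum_{s\in S}\gamma_{is}a_s,\qquad\gamma_{is}\in\{-1,0,1\}.$$

For $i\in S$, such a representation is trivial. The required sketch is $(\sum_i\gamma_{is}x_i)_{s\in S}$, which takes at most $(2n+1)^D$ values.

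(b): There is an $(r-1)$-spread set of $D-b$ random bits. Condition on all other bits. The sum is then uniform on $2^{D-b}$ values that are at least $2^{r-1}$ apart. At most $4n+1$ of them lie in the given interval. Finally, $(4n+1)2^{b-D}\le5n/(128R^3)\le1/(16nR)$. ∎

### 2.4 Word length of an adder

The three lemmas combine to give the main result.

**Theorem 1** *Every two-layer threshold network of output weight $R$ that adds two $n$-bit numbers satisfies*

$$\sum_gw_g=\Omega\!\left(\frac{n^2}{\log^{17}R}\right),$$

*with an absolute implied constant.*

**Proof**

Let $W=\sum_gw_g$. Since $s_0$ is not a threshold function, $W\ge1$. As $b=O(\lambda^3)$, we may therefore assume $n\ge4b$. Let $L=\lfloor n/(2b)\rfloor$. Call the first $bL$ positions the low part, and let $J$ be the set of remaining positions. We show that

$$44b^2H^2W/L\ge|J|-1. \tag{7}$$

Since $L\ge n/(4b)$ and $|J|\ge n/2$, this gives $W=\Omega(n^2/(b^3H^2))=\Omega(n^2/\lambda^{17})$. Suppose that (7) fails.

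**STEP 1: Choice of the block.** For each neuron $g$, the terms of §2.3 will refer to its weights on the first operand. For $0\le r\le w_g$, apply Lemma 3(a) to the longest $r$-simple initial segment of the low part, obtaining a sketch $\sigma_{g,r}$. Apply it also to the longest $r$-simple final segment of $J$, obtaining a sketch $\tau_{g,r}$. These sketches ignore positions outside their segments. Note that every set of positions is $w_g$-simple.

There are at most $2W$ pairs $(g,r)$. Apply Lemma 2 to the sketches $\sigma_{g,r}$ with $X=\{0,1\}^{bL}$. We obtain $\eta$ and $B$, with at most $44b^2HW/L$ active pairs.

**STEP 2: Choice of the inputs.** For $\xi\in Y_t$, $y\in\{0,1\}^J$ and $j\in J$, define the input $x(\xi,y,j)$ by Table 1, where a bar denotes bitwise complement.

| | positions $i\ge j$ | positions $i\in J$, $i<j$ | low part |
|---|---|---|---|
| first operand | $y_i$ | $y_i$ | $\xi$ |
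| second operand | $0$ | $\bar y_i$ | $\bar\eta$ |

Table 1: The input $x(\xi,y,j)$.

The low part produces a carry exactly when $\xi>\eta$, and this carry propagates to position $j$. Hence, $s_j=y_j\oplus[\xi>\eta]$. Define

$$\Phi_j(y)=\sum_t\psi(t)\,E_t\,F_j(x(\xi,y,j)).$$

By Lemma 2(a), the function $t\mapsto(-1)^{y_j}E_tF_j(x(\xi,y,j))$ belongs to $\mathcal C$. Lemma 1(b) gives

$$(-1)^{y_j}\Phi_j(y)\ge1/2. \tag{8}$$

**STEP 3: Rounding.** Let $I$ be the set of positions in or below $B$, and let $J_j$ be the set of positions $i\ge j$. Let $r=r(g,j)$ be the least scale at which both $I$ and $J_j$ are $r$-simple for neuron $g$. These two sets lie in the segments chosen for $(g,r)$ in Step 1. Obtain $\tilde h_{g,j}$ from $h_g$ by replacing its first-operand weights on $I\cup J_j$ with their rounded values.

If $r=0$, no weight changes. If $r\ge1$, the weighted sum changes by less than $n2^r$. Thus, the two neurons can disagree only when the original sum is within $n2^r$ of $\theta_g$. By minimality of $r$, one of $I$ and $J_j$ is not $(r-1)$-simple.

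Fix $t$, and choose $\xi\in Y_t$ and $y$ uniformly. The first-operand bits in that set, other than those in $B$, are independent and uniform. They are also independent of all other input bits. Hence, Lemma 3(b) gives

$$\Pr\big[h_g\ne\tilde h_{g,j}\text{ at }x(\xi,y,j)\big]\le\frac1{16nR}. \tag{9}$$

Define

$$\operatorname{err}(y)=\sum_{j\in J}\sum_g|v_{jg}|\sum_t|\psi(t)|\Pr_{\xi\in Y_t}\big[h_g\ne\tilde h_{g,j}\text{ at }x(\xi,y,j)\big].$$

For every $j$, rounding all neurons changes $\Phi_j(y)$ by at most $\operatorname{err}(y)$. By (9), the mean of $\operatorname{err}(y)$ is at most $1/16$. Thus, at least $2^{|J|-1}$ strings $y$ have $\operatorname{err}(y)\le1/8$.

**STEP 4: A collision.** Since (7) fails, the sketches $\tau_{g,r}$ of the active pairs jointly take fewer than $2^{|J|-1}$ values. Hence, they all agree on two distinct strings $y,y'$, each of error at most $1/8$. Let $j$ be the lowest position at which $y$ and $y'$ differ. By (8),

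$$|\Phi_j(y)-\Phi_j(y')|\ge1. \tag{10}$$

With $r=r(g,j)$, the weighted sum of $\tilde h_{g,j}$ at $x(\xi,y,j)$ is a linear function of $\sigma_{g,r}(\xi)$ and $\tau_{g,r}(y)$, plus a further term. That term depends only on $\eta$ and the bits of $y$ below $j$, so it is the same for $y'$.

Case (i) $(g,r)$ is active. Then $\tau_{g,r}(y)=\tau_{g,r}(y')$, and the rounded neuron contributes equally for $y$ and $y'$.

Case (ii) $(g,r)$ is not active. By (4), each of its two contributions has magnitude at most $|v_{jg}|/(8R)$.

The affine term $\ell_j$ changes by a constant when $y$ is replaced by $y'$, and $\psi$ annihilates constants. Therefore,

$$|\Phi_j(y)-\Phi_j(y')|\le\operatorname{err}(y)+\operatorname{err}(y')+\frac{2R}{8R}\le\frac12.$$

This contradicts (10), and so (7) holds. ∎

**Corollary 1** *Consider two-layer threshold networks with integer weights that add two $n$-bit numbers using $m$ hidden neurons.*

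(a) *If $m=O(n)$ and $R=n^{O(1)}$, some first-layer weight has magnitude $2^{\Omega(n/\log^{17}n)}$.*

(b) *If $m=O(n^{2-\delta})$ for a fixed $\delta>0$ and $R=2^{n^{o(1)}}$, some first-layer weight has magnitude at least $2^{n^{\delta-o(1)}}$.*

(c) *If $m=O(n)$, with no assumption on $R$, some weight in one of the two layers has magnitude $2^{\Omega(n^{1/18})}$.*

**Proof**

A neuron of word length $w\ge2$ has a weight of magnitude at least $2^{w-1}/(2n)$. This gives (a) and (b). For (c), let all weights have magnitude at most $2^u$, where $u\ge\log n$. Then $w_g=O(u)$, and we may take $\log R=O(u)$. Theorem 1 gives $nu^{18}=\Omega(n^2)$. ∎

## 3 Extension of the Lower Bound to addition of $k$ numbers

With $k$ operands, $s_j$ involves the parity of $k$ bits. This limits the number of output bits that a neuron can serve, and leads to a cubic bound. From now on, each activation $\varphi_g$ may be an arbitrary function from the integers to $[-1,1]$. We first bound the cost of one carry.

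**Lemma 4** *For $x,y\in\{0,1\}^N$, let*

$$F(x,y)=\sum_{g=1}^mv_g\,\varphi_g(\alpha_g\cdot x+\beta_g\cdot y),$$

*where $\alpha_g,\beta_g$ are integer vectors, $\|\alpha_g\|_1<2^w$ for an integer $w\ge1$, $|\varphi_g|\le1$, and $\sum_g|v_g|\le R$ with $R\ge2$. If $\operatorname{sign}(x-y)F(x,y)\ge1$ whenever $x\ne y$, then $mw^2=\Omega(N^2/\log^{18}R)$.*

**Proof**

Use the parameters (2). Let $Q=4\lambda$ and $L=\lfloor N/((Q+1)b)\rfloor$. If $L=0$, the claim follows from $m\ge1$. Otherwise, it suffices to refute

$$mw^2\le\frac{L^2}{264\,Qb^3}. \tag{11}$$

Form $Q+1$ consecutive regions of length $bL$, numbered from the least significant, and set any other bits to zero.

Assuming (11), we construct for $q=0,\dots,Q$ a set $G_q$ of at most $22qb^2wm/L$ neurons, and a distribution on the bits of both strings in regions $1,\dots,q$. Let $F_q$ be the average of $F$ under this distribution. It has the same form as $F$, with averaged activations. For all contents $x\ne y$ of the remaining regions, it will satisfy

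$$\operatorname{sign}(x-y)F_q(x,y)\ge(5/4)^q\quad\text{if }\alpha_g\cdot x=\alpha_g\cdot y\text{ for all }g\in G_q. \tag{12}$$

Here, scalar products are taken over the positions present. For $q=0$, take $G_0$ empty.

Suppose that (12) holds for some $q\le Q$. For each class $c$ of region $q+1$, let $X_c$ be a largest set of contents on which the contribution of that class to $\alpha_g\cdot x$ is constant for every $g\in G_q$. Then $|X_c|\ge2^{L-w|G_q|}$. By (11), the product set $X$ has at least $2^{bL-L/12}$ elements.

If $q=Q$, two distinct elements of $X$ give $|F_Q|\ge(5/4)^{4\lambda}>R$. This is impossible, and is the desired contradiction.

If $q<Q$, apply Lemma 2 to $X$ and the $m$ sketches $\xi\mapsto\alpha_g\cdot\xi$, each of size $w$. Form $G_{q+1}$ by adding the active neurons to $G_q$. Let $x,y$ be contents of the regions above $q+1$ with $\alpha_g\cdot x=\alpha_g\cdot y$ for all $g\in G_{q+1}$. Writing concatenation as juxtaposition, put

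$$f_{x,y}(t)=E_t\,F_q(x\xi,\,y\eta),\qquad\gamma=(5/4)^q.$$

Since $\xi,\eta\in X$, all these pairs of strings satisfy the equalities in (12). In particular, $f_{y,y}/\gamma\in\mathcal C$, so $\langle\psi,f_{y,y}\rangle\ge\gamma/2$.

Neurons in $G_{q+1}$ contribute equally to $f_{x,y}$ and $f_{y,y}$. The other neurons obey (4). Hence,

$$\langle\psi,f_{x,y}\rangle\ge\gamma/2-1/4\ge\gamma/4. \tag{13}$$

For $x\ne y$, the function $f=\operatorname{sign}(x-y)f_{x,y}-\gamma$ is nonnegative by (12). Since $\sum_t\psi(t)=0$, (13) gives

$$\sum_t|\psi(t)|f(t)\ge|\langle\psi,f\rangle|\ge\gamma/4.$$

Now choose $t$ with probability $|\psi(t)|$, choose $\xi$ uniformly in $Y_t$, and fill region $q+1$ with $(\xi,\eta)$. The last inequality is (12) for $q+1$. ∎

**Theorem 2** *Let a two-layer network of output weight $R$ add $k\ge2$ numbers of $n$ bits. Suppose that it has $m$ hidden neurons of word length at most $w$, with arbitrary activations in $[-1,1]$. Then, with an absolute implied constant,*

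$$m=\Omega\!\left(\frac{n^3}{w^3R^{2/k}\log^{18}R}\right).$$

**Proof**

Let $J=\{\lfloor n/2\rfloor,\dots,n-1\}$. Fix a neuron, and let $a_{l,i}$ be its weight on bit $x_{l,i}$ of operand $l$. For uniform input bits, put $S_{l,j}=\sum_{i>j}a_{l,i}x_{l,i}$. Let $\varepsilon_{l,j}$ be half the $\ell_1$ distance between the laws of $S_{l,j}$ and $S_{l,j}+a_{l,j}$.

Given the lower bits, the mutual information between $x_{l,j}$ and $\sum_{i\in J}a_{l,i}x_{l,i}$ is at least $\varepsilon_{l,j}^2/2$, by the first inequality of (5). The chain rule gives

$$\sum_{j\in J}\varepsilon_{l,j}^2\le2w\quad\text{for every }l. \tag{14}$$

Say that the neuron *serves* $j$ if $\prod_l\varepsilon_{l,j}>1/(2R)$. By the inequality of arithmetic and geometric means, this implies $\sum_l\varepsilon_{l,j}^2>k(2R)^{-2/k}$. By (14), a neuron serves at most $4wR^{2/k}$ positions of $J$. Hence, some $j\in J$ is served by only

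$$m'\le8mwR^{2/k}/n \tag{15}$$

neurons.

Below position $j$, put $x$ in the first operand, $\bar y$ in the second, and zeros in the others. Choose all remaining bits uniformly, and let $p$ be the parity of the $k$ bits in position $j$. Then $s_j=p\oplus[x>y]$. Therefore,

$$G(x,y)=E\big[(-1)^pF_j\big]$$

is at least $1$ for $x>y$ and at most $-1$ for $x<y$.

Since $k\ge2$, the affine term of (1) contributes nothing to $G$. For a hidden neuron, the signed average is an integral against the product, over $l$, of half the difference between the laws of $S_{l,j}$ and $S_{l,j}+a_{l,j}$. Thus, the neuron becomes a function of its weighted sum of $x$ and $y$, of magnitude at most $\prod_l\varepsilon_{l,j}\le1$.

Deleting the neurons that do not serve $j$ changes $G$ by at most $1/2$. Twice the resulting function satisfies the hypothesis of Lemma 4, with $m'$ neurons, $N=j$, and $2R$ in place of $R$. Hence, $m'w^2=\Omega(n^2/\log^{18}R)$. Substituting in (15) completes the proof. ∎

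**Corollary 2** *Let $w=O(\log n)$ and $R\le n^C$ for a constant $C$. If $k\ge\log n$, then $m=\Omega(n^3/\log^{21}n)$. For every $\epsilon>0$ and every fixed $k\ge2$ with $k>2C/\epsilon$, we have $m=\Omega(n^{3-\epsilon})$.*

## 4 On optimality of the bounds

Architecture A3 of [1] has one hidden neuron for each carry,

$$c_j=\Big[\sum_{i\le j}2^i(x_{1,i}+x_{2,i})\ge2^{j+1}\Big],$$

and outputs $s_j=x_{1,j}+x_{2,j}+c_{j-1}-2c_j$. Its output coefficients have bounded total magnitude, and its total word length is $\sum_{j<n}(j+2)=n(n+3)/2$. Hence, for polynomial output weight, Theorem 1 is tight up to logarithmic factors. In this class, A3 has nearly the least total word length, whatever the number of neurons.

For Theorem 2, we give a matching construction in which a neuron may have several thresholds, as in [13]. It uses reduction modulo small primes, a standard device in the simulation of large weights [5, 14].

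**Theorem 3** *For $2\le k\le n$, there is a two-layer network that adds $k$ numbers of $n$ bits and has $O(n^3\log k)$ hidden neurons, word lengths $O(\log n)$, activations in $\{-1,0,1\}$, and output weight $O(n^2\log k)$.*

**Proof**

Let $z_i\in\{0,\dots,k\}$ be the sum of the input bits in position $i$, with $z_i=0$ for $i\ge n$. The sum of the operands has at most $2n$ bits. Fix an output $j<2n$. For $0\le i\le j$, define

$$K_i=\sum_{u=i}^j2^{u-i}z_u,\qquad\Delta_i(K,z)=\Big(\Big\lfloor\frac K{2^{j-i}}\Big\rfloor\bmod2\Big)-\Big(\Big\lfloor\frac{K-z}{2^{j-i}}\Big\rfloor\bmod2\Big).$$

Since $K_i-z_i=2K_{i+1}$, with $K_{j+1}=0$, telescoping gives

$$s_j=\sum_{i=0}^j\Delta_i(K_i,z_i). \tag{16}$$

We have $0\le K_i<2k\cdot2^{j-i}$, and term $i$ of (16) vanishes unless $K_i\bmod2^{j-i}<k$. Thus, it vanishes unless $K_i$ lies in a fixed set $A_i$ of at most $2k^2$ integers from this range.

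For a prime $p$, consider the following neuron. If exactly one $a\in A_i$ is congruent to $K_i$ modulo $p$, it outputs $\Delta_i(a,z_i)$. Otherwise, it outputs $0$. This is a function of the weighted sum

$$z_i+(k+1)\sum_{u=i}^j(2^{u-i}\bmod p)\,z_u.$$

The neuron computes term $i$ correctly unless $p$ divides a nonzero difference $K_i-a$ with $a\in A_i$. When it errs, it does so by at most one. These differences have magnitude less than $2^{3n}$, so at most $6nk^2$ primes fail on any given input.

Let $T=n\lceil\log(k+1)\rceil$. For each $i$, use $T$ such neurons, with primes chosen independently and uniformly among the first $1200n^2k^2$ primes. Their word lengths are $O(\log n)$.

On a fixed input, the expected total number of errors is at most $T/100$. By the Chernoff bound, the probability of at least $T/2$ errors is at most $(2e/100)^{T/2}<4^{-T}$. There are at most $2^T$ vectors $(z_i)$. Hence, some choice of primes gives fewer than $T/2$ errors on every input.

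By (16), the sum $\Sigma$ of these neurons then satisfies $|\Sigma-Ts_j|<T/2$. Thus, we may take $F_j=2\Sigma-T$. Each output uses at most $2nT$ neurons, which gives the stated bounds. ∎

## 5 Conclusions

We have shown that two-layer threshold adders with polynomial output weight need a total word length of $n^2$, up to logarithmic factors, as against the bound of order $n$ obtainable from [7]. Thus, in this class the exponential weights of the $O(n)$-node architectures of [1] cannot be reduced below $2^{n^{1-o(1)}}$. For $\log n\le k\le n$ operands, polynomial weights in both layers force $n^3$ neurons up to logarithmic factors, as against $O(kn)$ in [1]. This is tight when arbitrary bounded activations are allowed.

Three questions remain open. First, Theorem 1 weakens as the output weights grow. With no restriction on them, we have proved only Corollary 1(c), and we conjecture that the total word length is still $n^{2-o(1)}$. Second, Theorem 2 gives nothing beyond a quadratic bound for $k=2$, so the least number of neurons for two operands with polynomial weights is undetermined. Third, the neurons of Theorem 3 have several thresholds, and ordinary threshold networks may need more than $n^{3+o(1)}$ neurons.
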